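# A One-Step Existence Proof for Relaxed Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Hadjisavvas proved that the variational inequality for a relaxed μ quasimonotone, upper hemicontinuous operator with nonempty weakly\* compact values is solvable on every nonempty compact convex subset of a normed space. They extended this to unbounded convex sets under coercivity and local compactness assumptions. We give a shorter proof under the same hypotheses. It needs neither proper quasimonotonicity nor the case distinction based on it. Instead, it applies one estimate to a map that has convex values and open fibers for every operator. The only substantial result used without proof is Brouwer's theorem.

**Keywords** Variational inequalities · Relaxed μ quasimonotone operators · Browder's fixed point theorem · Coercivity

## 1 Introduction

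Throughout, $K$ is a nonempty convex subset of a real normed space $X$, and $T:K\to 2^{X^*}\setminus\{\emptyset\}$ is an operator with values in the dual space. A point $x\in K$ solves the Stampacchia variational inequality if

$$\forall y\in K,\quad \exists x^*\in T(x):\quad \langle x^*,y-x\rangle\ge 0. \tag{1}$$

We write $S(T,K)$ for the set of such points.

Aussel and Hadjisavvas [1] obtained solutions for quasimonotone operators from an alternative: such an operator is properly quasimonotone, or else its Minty inequality has a local solution. Each case then has its own existence argument. Bai and Hadjisavvas [2] adapted this method to relaxed μ quasimonotone operators. The theory was carried over to equilibrium problems by Bianchi and Pini [3] and, in the relaxed setting, by Castellani and Giuli [4]. The two cases persist in later work; see [5, Proposition 5.3] and [6, Sect. 3]. We know of no simpler earlier route to the results of [2].

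Here we prove the main existence result of [2] (Proposition 2.3 there) and its coercive form (Theorem 2.1 there) without the alternative. The idea is to assign to $x$ the points $z$ that satisfy $\langle w^*,z-w\rangle\le0$ for *all* $w$ near $x$ and all $w^*\in T(w)$. If (1) had no solution, this assignment would contradict Browder's fixed point theorem. The device of requiring one point to work on a whole neighborhood comes from the theory of discontinuous games; see Reny [7], and Prokopovych [8] for its use with Browder's theorem. Section 2 contains the proof and compares it with the earlier one. Section 3, which the proof does not use, shows that the result in turn implies Brouwer's theorem and that the monotonicity assumption can be localized.

Topological notions in $X$ refer to the norm, and $\overline B(0,\rho)$ is the closed ball of radius $\rho$ about the origin. The operator $T$ is *upper hemicontinuous* if it is upper semicontinuous along each segment of $K$ when $X^*$ carries the weak\* topology.

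**Definition 1.1** [2] Let $\mu\ge0$. The operator $T$ is *relaxed μ quasimonotone* if, whenever $w,z\in K$, $w^*\in T(w)$ and $z^*\in T(z)$,

$$\langle z^*,z-w\rangle<-\mu\|z-w\|^2\quad\Longrightarrow\quad\langle w^*,z-w\rangle\le0. \tag{2}$$

This is the definition in [2], written in contrapositive form. We also allow $\mu=0$, which is ordinary quasimonotonicity.

We include Browder's theorem [9] with its standard proof, so that the whole argument is visible.

**Lemma 1.1** *Let $K$ be nonempty, compact and convex. Suppose that $\Phi:K\to2^K$ has nonempty convex values and that each fiber $\Phi^{-1}(z)=\{x\in K:z\in\Phi(x)\}$ is open in $K$. Then $x\in\Phi(x)$ for some $x\in K$.*

*Proof* Finitely many fibers $\Phi^{-1}(z_1),\dots,\Phi^{-1}(z_n)$ cover $K$. Take a continuous partition of unity $\lambda_1,\dots,\lambda_n$ subordinate to them. By convexity, $f(x)=\sum_i\lambda_i(x)z_i$ belongs to $\Phi(x)$. The map $f$ sends the convex hull of $z_1,\dots,z_n$ continuously into itself, so it has a fixed point by Brouwer's theorem. □

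## 2 Existence Result

We begin with compact sets.

**Proposition 2.1** [2, Proposition 2.3] *Suppose that $K$ is nonempty, compact and convex, and that $T$ is relaxed μ quasimonotone and upper hemicontinuous, with nonempty weakly\* compact values. Then $S(T,K)\ne\emptyset$.*

*Proof* For $x\in K$, let $\Phi(x)$ be the set of those $z\in K$ for which $x$ has an open neighborhood $U$ such that

$$\langle w^*,z-w\rangle\le0,\qquad\forall w\in K\cap U,\quad\forall w^*\in T(w). \tag{3}$$

The set $\Phi(x)$ is convex, because (3) is affine in $z$ and two neighborhoods can be intersected. The fibers of $\Phi$ are open in $K$, because the same $U$ serves every point of $K\cap U$. By Lemma 1.1, it is therefore impossible that every $x\in K$ satisfies

$$x\notin\Phi(x)\qquad\text{and}\qquad\Phi(x)\ne\emptyset. \tag{4}$$

We finish by showing that every $x\in K\setminus S(T,K)$ satisfies (4).

Choose $y\in K$ with $\langle x^*,y-x\rangle<0$ for all $x^*\in T(x)$. By weak\* compactness, $T(x)$ lies in the weak\* open half-space $\{x^*:\langle x^*,y-x\rangle<-\varepsilon\}$ for some $\varepsilon>0$. By upper hemicontinuity, so does $T(z)$ for $z=x+t(y-x)$ and all small $t>0$. Hence, for all small $t>0$ and all $z^*\in T(z)$,

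$$\langle z^*,z-x\rangle<-\varepsilon t\le-\mu t^2\|y-x\|^2=-\mu\|z-x\|^2. \tag{5}$$

In particular, $\langle z^*,x-z\rangle>0$ at points $z$ arbitrarily close to $x$, so $x\notin\Phi(x)$.

Now fix one pair $(z,z^*)$ satisfying (5). By continuity in $w$, we have $\langle z^*,z-w\rangle<-\mu\|z-w\|^2$ for all $w$ in an open neighborhood of $x$. Then (2) gives (3), so $z\in\Phi(x)$. □

For sets that need not be compact, the coercivity condition of [2] reads as follows.

**(C)** There is $\rho>0$ such that, for each $x\in K$ with $\|x\|>\rho$, some $u\in K$ satisfies $\|u\|<\|x\|$ and $\langle x^*,u-x\rangle\le0$ for all $x^*\in T(x)$.

The passage to this setting is the usual truncation argument, as in [1, 2].

**Theorem 2.1** [2, Theorem 2.1] *Suppose that $K$ is convex and that $T$ is relaxed μ quasimonotone and upper hemicontinuous, with nonempty weakly\* compact values. If (C) holds and $D=K\cap\overline B(0,\rho')$ is nonempty and compact for some $\rho'>\rho$, then $S(T,K)\neq\emptyset$.*

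*Proof* Proposition 2.1, applied to the restriction of $T$ to $D$, gives $x\in S(T,D)$. There is $u\in K$ with $\|u\|<\rho'$ and $\langle x^*,u-x\rangle\le0$ for all $x^*\in T(x)$: take $u=x$ if $\|x\|<\rho'$, and use (C) otherwise.

Given $y\in K$, the point $(1-s)u+sy$ belongs to $D$ for some small $s\in(0,1)$. Thus some $x^*\in T(x)$ satisfies

$$0\le(1-s)\langle x^*,u-x\rangle+s\langle x^*,y-x\rangle\le s\langle x^*,y-x\rangle .$$

Hence $x\in S(T,K)$. □

Let us compare the proof of Proposition 2.1 with the one in [2]. That proof introduces properly relaxed μ quasimonotone operators and two auxiliary problems, the local and the relaxed Minty inequalities. It then combines four statements:

1. A relaxed μ quasimonotone operator is properly relaxed μ quasimonotone or has a local Minty solution [2, Proposition 2.2].
2. Local Minty solutions solve (1); this is imported from [1].
3. In the proper case, Fan's lemma [10] provides a relaxed Minty solution.
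4. Relaxed Minty solutions solve (1) [2, Lemma 2.1].

The split is caused by the sets to which Fan's lemma is applied,

$$G(z)=\{x\in K:\langle z^*,z-x\rangle\ge-\mu\|z-x\|^2,\ \forall z^*\in T(z)\}.$$

They have the covering (KKM) property required by that lemma only when $T$ is properly relaxed μ quasimonotone, so the remaining operators need a second argument. In contrast, $\Phi$ has convex values and open fibers for every $T$. All that remains is to verify (4) at a single point, and both parts of (4) are read off from the same inequality (5). No stronger tool is involved, since Browder's theorem is a standard equivalent of Fan's lemma.

Two elementary steps are inherited from the earlier proof. Estimate (5) is the Minty-type computation behind [2, Lemma 2.1]. Extending a strict inequality to a neighborhood before applying (2) is a step in the proof of the alternative in [1, 2]. Our contribution is the choice of $\Phi$, which makes these two steps suffice.

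## 3 Scope of the Argument

One might hope to dispense with Brouwer's theorem as well. However, any proof of Proposition 2.1 also yields that theorem, by the following standard argument.

*Remark 3.1* Let $B$ be the closed Euclidean unit ball of $\mathbb R^n$ and let $f:B\to B$ be Lipschitz. Put $T(x)=x-f(x)$, and let $\mu>0$ be a Lipschitz constant of $T$. Then

$$\langle T(w),z-w\rangle\le\langle T(z),z-w\rangle+\mu\|z-w\|^2,$$

so (2) holds. Proposition 2.1 gives a solution $x$ of (1). Taking $y=f(x)$ yields $-\|x-f(x)\|^2\ge0$, so $x=f(x)$.

An arbitrary continuous map $f:B\to B$ is a uniform limit of Lipschitz maps $f_k:B\to B$: approximate it by polynomial maps and project onto $B$. If $x_k=f_k(x_k)$, then any cluster point of $(x_k)$ is fixed by $f$.

Since (4) is verified separately at each point, the assumption on $T$ may also change from one point to another.

**Proposition 3.1** *Suppose that $K$ is nonempty, compact and convex, and that $T$ is upper hemicontinuous with nonempty weakly\* compact values. Assume that each $x\in K$ is the center of an open ball $V$ such that the restriction of $T$ to $K\cap V$ is either*

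*(i) relaxed μ quasimonotone, for some $\mu\ge0$ depending on $x$, or*

*(ii) single-valued and norm-to-norm continuous.*

*Then $S(T,K)\ne\emptyset$.*

*Proof* Define $\Phi$ by (3). As before, it is enough to check (4) for $x\in K\setminus S(T,K)$. Choose $y$ as in the proof of Proposition 2.1. Estimate (5) was derived without monotonicity and holds, for all small $t>0$, with any prescribed $\mu\ge0$. Hence $x\notin\Phi(x)$.

In case (i), the last paragraph of that proof, with $z$ and $w$ taken in $K\cap V$, gives $z\in\Phi(x)$. In case (ii), the function $w\mapsto\langle T(w),y-w\rangle$ is continuous on $K\cap V$ and negative at $x$, so $y\in\Phi(x)$. □

Thus the same argument gives both Proposition 2.1 and the Hartman–Stampacchia theorem [11] for continuous maps on compact convex subsets of $\mathbb R^n$.

## References

1. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
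2. Bai, M.R., Hadjisavvas, N.: Relaxed quasimonotone operators and relaxed quasiconvex functions. J. Optim. Theory Appl. **138**, 329–339 (2008)
3. Bianchi, M., Pini, R.: Coercivity conditions for equilibrium problems. J. Optim. Theory Appl. **124**, 79–92 (2005)
4. Castellani, M., Giuli, M.: Refinements of existence results for relaxed quasimonotone equilibrium problems. J. Glob. Optim. **57**, 1213–1227 (2013)
5. Cotrina, J., García, Y.: Existence results for equilibrium problem. arXiv:1701.00152 (2017)
6. Shafie, A., Bozorgnia, F.: Existence result for generalized variational equality. arXiv:1812.06820 (2018)
7. Reny, P.J.: On the existence of pure and mixed strategy Nash equilibria in discontinuous games. Econometrica **67**, 1029–1056 (1999)
8. Prokopovych, P.: On equilibrium existence in payoff secure games. Econ. Theory **48**, 5–16 (2011)
9. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
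10. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
11. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
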